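# Scaling Laws of Stealthiness-Distortion Tradeoffs under Injection Attacks with Side Information: A Cross-Spectral Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest state distortion $D(R)$ that an injection attack can cause at Kullback–Leibler (KL) divergence rate $R$, when the attacker may apply any causal randomized strategy to Gaussian side information. The plant is linear, stable, left-invertible and strictly minimum-phase. The nominal signals are Gaussian with rational spectra, and the spectra of the output and of the side information are positive definite. One linear equation, relating the transfer function to a cross spectrum, decides which of three cases occurs as $R\to0$: $D(R)$ has order $\sqrt R$, or $D(0)>0$, or $D(R)$ lies between two powers of $R$ with exponents in $(0,1/2)$. If the plant is square or the side information is scalar, we find the exact exponent in $D(R)\asymp R^\beta$. The exponents that occur there are precisely $0$, $1/2$, and the fractions between them with odd numerator and odd denominator. The undetected distortion accumulated in $T$ steps then has order $T^{1-\beta}$. For scalar plants, $\beta$ is given by a Nyquist-type count.

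## I. Introduction

The KL divergence limits the performance of every test between two hypotheses [2]. For this reason it has become a standard detector-independent measure of stealthiness in control security [3]–[5]. Fang and Zhu [1] used it to obtain the stealthiness-distortion tradeoff of a scalar linear Gaussian system in terms of power spectra, for attacks that are independent of all signals in the system. Their formula gives $D(R)\asymp\sqrt R$ as $R\to0$. This is the counterpart of the square-root law of covert communication [6].

An attacker that can write to a system can usually also observe something about it, and the known answers then depend on the model. In [3], the attacker's information is independent of the current and future process noise. The degradation is again $O(\sqrt R)$. In [5], [7], the attacker reads and rewrites the current innovation, and causes lasting degradation at zero divergence. State information can likewise break the square-root law on memoryless channels [8]. Recent work treats attack design under partial observation [9] and finite-horizon rank tests for information disclosure [10]. For finite Markov decision processes with identifiable actions, the covert gain is either bounded or of order $\sqrt T$ [11]. These works leave open which observations break the square-root law in a linear Gaussian system, and which laws can replace it.

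In this paper, we address these questions for multivariable systems and arbitrary jointly Gaussian side information with rational spectrum, under the standing assumptions of Section III. The observations may be noisy, filtered, delayed or previewed. We obtain:

- necessary and sufficient conditions for the square-root law, and for positive distortion at zero divergence rate;
- the exact exponent $\beta$ for square plants and for scalar side information, together with an attack and a detector that match up to constants;
- the list of all exponents that occur in those cases. For instance, $1/3$ and $1/5$ occur, whereas $1/4$ and $2/5$ do not.

The fractional laws already arise for the plant of [1]. Suppose its input is white noise passed through a first-order digital Butterworth filter, and the attacker sees a noisy copy of that input one step late. Then the undetected distortion grows as $T^{2/3}$, at every positive noise level of the copy. With a delay of two steps it grows as $T^{1/2}$.

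One case is only partly resolved. For non-square plants with vector side information, we identify the intermediate regime exactly, but in general we only bound its exponent from both sides.

The tools are classical: Smith–McMillan forms [13], Wiener–Hopf factorization and its link with Toeplitz kernels [14], and Gaussian concentration [15], [16]. Section II collects them. Section III contains the results and proofs, and Section IV concludes.

## II. Preliminaries

Random quantities are written in boldface. We write $|\cdot|$ for the Euclidean or operator norm and $|\cdot|_{\mathrm F}$ for the Frobenius norm. Integrals and the norms $\|\cdot\|_r$ are taken over the unit circle $\mathbb T$ with normalized measure. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the model.

Let $\lambda$ be the unit delay, so that $\lambda=\mathrm e^{-\mathrm j\omega}$ on $\mathbb T$. Put $\mathbb D=\{|\lambda|<1\}$ and $\mathbb D_e=\{|\lambda|>1\}\cup\{\infty\}$. Rational matrices have real coefficients, and $F^*(\lambda)=F(1/\lambda)^{\mathrm T}$. We use three classes of them:

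- $\mathcal R_0$, with no poles on $\mathbb T$;
- $\mathcal R_+$, with no poles in $\mathbb D\cup\mathbb T$ (stable causal filters);
- $\mathcal R_-$, with no poles in $\mathbb D_e\cup\mathbb T$ (stable anticausal filters).

The cross spectrum of two jointly stationary processes is $S_{\mathbf{ys}}=\sum_k\mathbb E[\mathbf y_k\mathbf s_0^{\mathrm T}]\lambda^k$, and $S_{\mathbf y}=S_{\mathbf{yy}}$.

**Definition 1.** For an attacked output $\{\widehat{\mathbf y}_k\}$ and a nominal output $\{\mathbf y_k\}$, let
$$
\mathrm{KL}_T=\mathrm{KL}\big(p_{\widehat{\mathbf y}_{0,\ldots,T-1}}\,\|\,p_{\mathbf y_{0,\ldots,T-1}}\big),\qquad \mathrm{KL}_\infty=\limsup_{T\to\infty}\frac{\mathrm{KL}_T}{T}.
$$

The first lemma lists standard estimates. Part (a) follows from the Gaussian divergence formula and the inequality $x-\ln(1+x)\le x^2$ for $x\ge-1/2$. Part (b) is contained in [15, Lemma 1] and its proof. Part (c) follows from Parseval's identity.

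**Lemma 1.**

(a) If $\Sigma\succeq\sigma I\succ0$ and $\Xi\succeq-\sigma I/2$, then $\mathrm{KL}(\mathcal N(0,\Sigma+\Xi)\|\mathcal N(0,\Sigma))\le|\Xi|_{\mathrm F}^2/(2\sigma^2)$.

(b) Let $\boldsymbol\xi\sim\mathcal N(0,\Sigma)$. Each of the variables $\pm(|\boldsymbol\xi|^2-\operatorname{tr}\Sigma)$ exceeds $2\sqrt K|\Sigma|_{\mathrm F}+2K|\Sigma|$ with probability at most $\mathrm e^{-K}$. Also,
$$
\ln\mathbb E\,\mathrm e^{\alpha(|\boldsymbol\xi|^2-\operatorname{tr}\Sigma)}\le2\alpha^2|\Sigma|_{\mathrm F}^2\qquad\text{for }0\le\alpha\le1/(4|\Sigma|).
$$

(c) The Toeplitz matrix with $T\times T$ blocks and symbol $F$ has operator norm at most $\|F\|_\infty$ and squared Frobenius norm at most $T\int|F|_{\mathrm F}^2$.

The second lemma gives the factorizations that we need.

**Lemma 2.** Let $F$ be a rational matrix.

(a) (Smith–McMillan form [13].) We have $F=X\Lambda Y$, where $X^{\pm1}$ and $Y^{\pm1}$ are polynomial matrices. The only nonzero entries of $\Lambda$ are its first $\operatorname{rank}F$ diagonal entries.

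(b) (Wiener–Hopf factorization [14].) If $F^{\pm1}\in\mathcal R_0$, then $F=F_+\operatorname{diag}(\lambda^{-\kappa_i})F_-$, with integers $\kappa_i$, $F_+^{\pm1}\in\mathcal R_+$ and $F_-^{\pm1}\in\mathcal R_-$.

(c) If $F$ has full row rank, then $F=E_+L_+=E_-L_-$ with $E_+^{\pm1},E_-^{\pm1}\in\mathcal R_0$. Here $L_+$ and one of its right inverses have no poles in $\mathbb D$, while $L_-$ and one of its right inverses have no poles in $\mathbb D_e$.

The factors in (b) can be taken real, since they are obtained from (a) by polynomial row reduction. For (c), write $\Lambda=[\Lambda_1\Lambda_2\;\;0]$, where the diagonal matrix $\Lambda_2$ carries exactly the zeros and poles on $\mathbb T$. Take $E_+=X\Lambda_1$ and $L_+=[\Lambda_2\;\;0]Y$. The same argument for $F(1/\lambda)$ gives $E_-$ and $L_-$.

The third lemma provides notch filters. For $\zeta\in\mathbb T$, put $t_\zeta=|\lambda-\zeta|$.

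**Lemma 3.** Fix an integer $N\ge1$ and finitely many points $\zeta\in\mathbb T$ with orders $r_\zeta\ge1$. Choose widths $\eta_\zeta\in(0,1]$. Suppose these data are symmetric under conjugation, and define
$$
\chi=\prod_\zeta(1-b_\zeta^N)^{r_\zeta},\qquad b_\zeta=\frac{\eta_\zeta\bar\zeta\lambda}{\eta_\zeta+1-\bar\zeta\lambda}.
$$
Then $\chi\in\mathcal R_+$, and $\chi=1+O(\lambda^N)$ at the origin. On $\mathbb D\cup\mathbb T$, uniformly in the widths,
$$
|\chi|\asymp\prod_\zeta\Big(\frac{t_\zeta}{\eta_\zeta+t_\zeta}\Big)^{r_\zeta},\qquad
|1-\chi|\lesssim\sum_\zeta\Big(\frac{\eta_\zeta}{\eta_\zeta+t_\zeta}\Big)^N. \tag{1}
$$

*Proof.* Drop the subscript $\zeta$. Since $\operatorname{Re}(1-\bar\zeta\lambda)\ge0$, the denominator of $b$ has modulus between $\sqrt{\eta^2+t^2}$ and $\eta+t$. The numerator of $1-b$ is $(1+\eta)(1-\bar\zeta\lambda)$. Hence $|b|\le\eta/\sqrt{\eta^2+t^2}$ and $|1-b|\asymp t/(\eta+t)$, which gives the upper bounds.

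If $t\le\eta/(2N)$, then $|1-b|\le1/N$, so $|1+b+\cdots+b^{N-1}|\ge N/2$. Otherwise $|b|$ is bounded away from $1$. In both cases $|1-b^N|\gtrsim t/(\eta+t)$. ∎

We always take $N$ sufficiently large, depending only on the model. We will use the elementary bounds
$$
\int t_\zeta^k\Big(\frac{\eta}{\eta+t_\zeta}\Big)^{k'}\lesssim\eta^{k+1}\quad(k\ge0,\ k'>k+1),\qquad
\int(\eta+t_\zeta)^{-k}\lesssim\eta^{1-k}\quad(k>1). \tag{2}
$$

## III. Scaling Laws and Worst-Case Attacks

Consider the system
$$
\mathbf x_{k+1}=A\mathbf x_k+B\mathbf u_k+\mathbf w_k,\qquad \mathbf y_k=C\mathbf x_k+\mathbf v_k
$$
in steady state, with $\mathbf u_k\in\mathbb R^m$ and $\mathbf y_k\in\mathbb R^p$. Its transfer function is $P=\lambda C(I-\lambda A)^{-1}B$. The detector observes the output, and the attacker observes side information $\mathbf s_k\in\mathbb R^q$. We make three standing assumptions.

- **(A1)** $A$ has spectral radius less than one, and $B$ has full column rank.
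- **(A2)** The processes $\mathbf u,\mathbf w,\mathbf v,\mathbf s$ are jointly stationary, zero-mean and Gaussian, with a rational joint spectrum. The spectra $S_{\mathbf y}$ and $S_{\mathbf s}$ are positive definite on $\mathbb T$.
- **(A3)** $P(\lambda)$ has full column rank for $0<|\lambda|\le1$.

Let $\mathcal F_k$ be generated by $\{\mathbf s_i:i\le k\}$ and by private randomness independent of all the processes above. An *attack* is any sequence of square-integrable, $\mathcal F_k$-measurable vectors $\mathbf n_k$, added to $\mathbf u_k$ for $k\ge0$. It may be nonlinear, non-Gaussian and nonstationary. Linear measurements of the attacked plant are covered, since the attacker can subtract its own known contribution from them.

The attacked output is $\widehat{\mathbf y}=\mathbf y+P\mathbf n$. By (A1), the accumulated state distortion satisfies
$$
\boldsymbol\Delta_T:=\sum_{k=1}^T|\widehat{\mathbf x}_k-\mathbf x_k|^2\asymp\sum_{k=0}^{T-1}|\mathbf n_k|^2 \tag{3}
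$$
on every sample path. The tradeoff of interest is
$$
D(R)=\sup_{\mathrm{KL}_\infty\le R}\ \limsup_{T\to\infty}\frac{\mathbb E\boldsymbol\Delta_T}{T}.
$$

Assumption (A3) excludes only the classical zero-dynamics attacks [12]. Indeed, suppose $P(\lambda_0)v=0$ with $v\ne0$ and $0<|\lambda_0|\le1$. The real and imaginary parts of the input $\lambda_0^{-k}v$ change the output by square-summable sequences. They can be scaled freely, so $D(0)=\infty$.

Write $H=S_{\mathbf{ys}}$. The tradeoff is governed by the following object.

**Definition 2.** An *alibi* is a pair of rational column vectors $(f,g)$ such that $0\ne f\in\mathcal R_+$, $g$ has no poles in $\mathbb D_e$, and
$$
Pf=Hg. \tag{4}
$$
It has *finite energy* if $g$ also has no poles on $\mathbb T$.

The left side of (4) is an output waveform that the attacker can produce from time zero onward. For a finite-energy alibi, the right side is the correlation of the output with a linear statistic of what the attacker has already seen. In a general alibi, the coefficients of that statistic need not decay.

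To measure this defect, fix a Smith–McMillan form $H=X\Lambda Y$, with nonzero diagonal entries $d_1,\ldots,d_\rho$. For $i\le\rho$ and $\zeta\in\mathbb T$, let $\mu_{i\zeta}\ge0$ be the order of the zero of $d_i$ at $\zeta$. Given an alibi, let $o_{i\zeta}\ge0$ be the order of the pole of $(Yg)_i$ at $\zeta$. Since $d_i(Yg)_i=(X^{-1}Pf)_i\in\mathcal R_0$, we have $o_{i\zeta}\le\mu_{i\zeta}$.

**Definition 3.** The *exponent* of an alibi is
$$
\max\Big\{\frac{2o_{i\zeta}-1}{4\mu_{i\zeta}+1}:\ i\le\rho,\ \zeta\in\mathbb T,\ o_{i\zeta}\ge1\Big\},
$$
or $0$ if this set is empty. Let $\beta$ be the smallest exponent of an alibi, and put $\beta=1/2$ if there is no alibi.

The exponents of alibis take finitely many values, all below $1/2$. We can now state the main result.

**Theorem 1.** Assume (A1)–(A3). Exactly one of the following cases holds, with bounds valid for $0<R\le1/2$.

(i) There is no alibi. Then $\beta=1/2$ and $D(R)\asymp\sqrt R$.

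(ii) There is a finite-energy alibi. Then $\beta=0$, $D(0)>0$ and $D(R)\asymp1$.

(iii) Alibis exist, but none has finite energy. Then $0<\beta<1/2$, $D(0)=0$, and $R^{\beta'}\lesssim D(R)\lesssim R^\beta$ for some $\beta'<1/2$. If moreover
$$
\operatorname{rank}[P\;\;H]=m \tag{5}
$$
over the rational functions, then $D(R)\asymp R^\beta$.

In particular, $D(R)\asymp R^\beta$ whenever $p=m$ or $q=1$.

The last assertion holds because (5) is automatic for $p=m$, and follows from (4) for $q=1$.

We prove Theorem 1 together with a finite-horizon version, which gives the exponent its meaning for detection. Set $\beta'=\beta$ in cases (i) and (ii), and also in case (iii) when (5) holds.

**Theorem 2.** Assume (A1)–(A3). There are an integer $r\ge0$ and constants $c_1,C_1>0$ such that the following hold for all $T\ge1$ and $1\le K\le T$.

(a) Every attack with $\mathrm{KL}_{T+r}\le K$ satisfies $\mathbb E\boldsymbol\Delta_T\le C_1T^{1-\beta}K^\beta$.

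(b) There is a detector based on $\widehat{\mathbf y}_{0,\ldots,T+r-1}$, with false-alarm probability at most $\mathrm e^{-K}$, such that every attack satisfies
$$
\Pr\big(\text{no alarm and }\boldsymbol\Delta_T>C_1T^{1-\beta}K^\beta\big)\le3\mathrm e^{-K}.
$$

(c) For each $\theta\in(0,1]$ there is a finite-dimensional linear Gaussian attack with $\mathrm{KL}_{T+r}\le\theta K$ and
$$
\Pr\big(\boldsymbol\Delta_T\ge c_1\theta\,T^{1-\beta'}K^{\beta'}\big)\ge1-C_1/T.
$$

*Proof of Theorems 1 and 2.* Steps 1–4 construct the detector, and Steps 5–7 construct the attack.

The aim of Steps 1–3 is to find a fixed $\Gamma\in\lambda^{-1}\mathcal R_-$, a fixed integer $r$, and rational $p\times p$ filters $\Psi_R$, for $0<R\le1$, with these properties:

- **(F1)** $\lambda^r\Psi_R\in\mathcal R_+$, and the McMillan degree of $\Psi_R$ is bounded independently of $R$.
- **(F2)** $\Psi_RP\in\mathcal R_+$, and it has a left inverse in $\mathcal R_+$ with supremum norm $\lesssim1$.
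- **(F3)** $\|\Psi_RH-\Gamma\|_2^2\lesssim R^\beta$, $\ R\|\Psi_R\|_4^4\lesssim R^{2\beta}$, and $R\|\Psi_R\|_\infty^2\lesssim R^\beta$.

Thus the filter preserves the attack, while it makes the nominal output almost unpredictable to the attacker.

By (A3) and Lemma 2(a), there is a polynomial matrix $P_\perp$ such that $P_0=[P\;\;P_\perp]$ is square and invertible for $0<|\lambda|\le1$. If $\beta=0$, we take $\Psi_R=P_0^{-1}$ and $\Gamma=0$. In Steps 1–3 we therefore assume $\beta>0$.

**Step 1: Completing $P$ and $H$ to full row rank.** Let $l_{i\zeta}$ be the number of integers $o\in[1,\mu_{i\zeta}]$ with $(2o-1)/(4\mu_{i\zeta}+1)\ge\beta$. Define
$$
U_i=\prod_\zeta(1-\bar\zeta\lambda)^{l_{i\zeta}}\quad(i\le\rho),\qquad U_i=1\quad(\rho<i\le p),\qquad J=X\operatorname{diag}(U_i).
$$
Then $J^{-1}H\in\mathcal R_0$. Moreover,
$$
\text{no alibi satisfies }J^{-1}Pf\in\mathcal R_0. \tag{6}
$$
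Such an alibi would have $o_{i\zeta}\le\mu_{i\zeta}-l_{i\zeta}$ for all $i\le\rho$ and all $\zeta$, so its exponent would be less than $\beta$.

Let $X_\perp$ consist of the last $p-\rho$ columns of $X$. For $k\ge0$, put
$$
P_k=[P\;\;\lambda^kP_\perp],\qquad H_k=[H\;\;\lambda^{-k}X_\perp].
$$
Let $\mathcal W_k$ be the space of rational vectors $w$ such that $J^{-1}w\in\mathcal R_0$ and $w=P_kf=H_kg$, for some $f\in\mathcal R_+$ and some $g$ without poles in $\mathbb D_e$.

These spaces decrease with $k$. They are finite-dimensional, because $w$ has no poles in $\mathbb D\cup\mathbb T$, and its poles in $\mathbb D_e$ are limited in position and order by those of $H_0$.

Suppose $w$ belongs to every $\mathcal W_k$. The last $p-m$ entries of $P_0^{-1}w$ then vanish to infinite order at $0$, and the last $p-\rho$ entries of $X^{-1}w$ vanish to infinite order at $\infty$. All these entries are therefore zero, and (6) gives $w=0$. Hence $\mathcal W_k=\{0\}$ for some $k$. Fix this $k$, and write $\bar P=P_k$ and $\bar H=H_k$.

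**Step 2: An ideal filter.** Both $\bar P$ and $\bar H$ have full row rank. Lemma 2 gives
$$
J^{-1}\bar P=E_+L_+,\qquad J^{-1}\bar H=E_-L_-,\qquad E_+^{-1}E_-=F_+\operatorname{diag}(\lambda^{-\kappa_i})F_-.
$$
Put $M=E_+F_+$, so that $M^{\pm1}\in\mathcal R_0$. Let $L_-^\dagger$ be the right inverse from Lemma 2(c). Then
$$
JM=\bar P\,\big[L_+^{-1}F_+\big]=\bar H\,\big[L_-^\dagger F_-^{-1}\operatorname{diag}(\lambda^{\kappa_i})\big].
$$
The first bracket has no poles in $\mathbb D$. It equals $\bar P^{-1}JM$, so it has none on $\mathbb T$ either. If $\kappa_i\le0$, the $i$th column of the second bracket has no poles in $\mathbb D_e$. The $i$th column of $JM$ would then be a nonzero element of $\mathcal W_k$. Consequently, every $\kappa_i\ge1$.

Define $\Psi=(JM)^{-1}$. Then
$$
\Phi:=\Psi\bar P=F_+^{-1}L_+,\qquad \Psi\bar H=\operatorname{diag}(\lambda^{-\kappa_i})F_-L_-.
$$
So $\Phi$ is analytic and invertible in $\mathbb D$. The matrix $\Gamma:=\Psi H$ has no poles in $\mathbb D_e$ and vanishes at $\infty$. It has no poles on $\mathbb T$, since $J^{-1}H\in\mathcal R_0$. Thus $\Gamma\in\lambda^{-1}\mathcal R_-$.

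Finally, the identity $M=J^{-1}\bar P\Phi^{-1}$ shows that $M^{\pm1}$ have no poles in $0<|\lambda|<1$. Let $r\ge0$ be the order of the pole of $M^{-1}$ at the origin.

**Step 3: Removing its poles from the circle.** Let $\chi_i$ be the notch filter with orders $l_{i\zeta}$ and widths
$$
\eta_{i\zeta}=R^{1/(4\mu_{i\zeta}+1)}. \tag{7}
$$
An empty product gives $\chi_i=1$. Put
$$
\Psi_R=M^{-1}\operatorname{diag}(\chi_i/U_i)X^{-1}.
$$
By (1), $(\chi_i/U_i)^{\pm1}\in\mathcal R_+$ and $|\chi_i/U_i|\asymp\prod_\zeta(\eta_{i\zeta}+t_\zeta)^{-l_{i\zeta}}$. Property (F1) follows.

The matrix $\Psi_R\bar P$ is analytic and invertible for $0<|\lambda|\le1$. At the origin it equals $\Phi+O(\lambda^{N-r})$, so the same is true there when $N>r$. Its inverse $\bar P^{-1}X\operatorname{diag}(U_i/\chi_i)M$ is bounded on $\mathbb T$ uniformly in $R$. The first $m$ rows of this inverse give (F2).

In the following sums, $(i,\zeta)$ ranges over the pairs with $l_{i\zeta}\ge1$, and we omit subscripts. Since the points $\zeta$ are fixed and distinct, on $\mathbb T$ we have
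$$
|\Psi_R|\lesssim1+\sum(\eta+t)^{-l},\qquad |\Psi_RH-\Gamma|\lesssim\sum t^{\mu-l}\Big(\frac{\eta}{\eta+t}\Big)^N.
$$
The integer $o=\mu-l+1$ is counted in the definition of $l$, so $\eta^{2(\mu-l)+1}\le R^\beta$. By (2) and (7),
$$
\begin{aligned}
\|\Psi_RH-\Gamma\|_2^2&\lesssim\sum\eta^{2(\mu-l)+1}\lesssim R^\beta,\\
R\|\Psi_R\|_4^4&\lesssim R+\sum\eta^{4(\mu-l)+2}\lesssim R^{2\beta},\\
R\|\Psi_R\|_\infty^2&\lesssim R+\sum\eta^{4\mu-2l+1}\lesssim R^\beta.
\end{aligned}
$$
This proves (F3).

**Step 4: The detector.** Take $R=K/T$ and $V=TR^\beta=T^{1-\beta}K^\beta$. Note that $V\ge K\ge1$.

Apply $\Psi_R$ to $\widehat{\mathbf y}$, with the samples at negative times replaced by zero. Stack the outputs at times $0,\ldots,T-1$ into a vector $\mathbf z$. By (F1), it depends only on $\widehat{\mathbf y}_{0,\ldots,T+r-1}$. We have $\mathbf z=\boldsymbol\xi+\mathbf a$, where $\boldsymbol\xi$ comes from the nominal output and $\mathbf a_k=(\Psi_RP\mathbf n)_k$. By (F2) and (3),
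$$
\mathbf a_k\text{ is }\mathcal F_k\text{-measurable},\qquad |\mathbf a|^2\gtrsim\boldsymbol\Delta_T. \tag{8}
$$

The covariance $\Sigma$ of $\boldsymbol\xi$ is dominated by $\|S_{\mathbf y}\|_\infty$ times the Toeplitz matrix with symbol $\Psi_R\Psi_R^*$. Lemma 1(c) and (F3) give
$$
|\Sigma|\lesssim V/K,\qquad|\Sigma|_{\mathrm F}^2\lesssim V^2/K. \tag{9}
$$
The detector raises an alarm when $|\mathbf z|^2>\operatorname{tr}\Sigma+C_2V$. For a large constant $C_2$, Lemma 1(b) bounds its false-alarm probability by $\mathrm e^{-K}$.

We next bound the correlation between $\mathbf a$ and $\boldsymbol\xi$. Take a spectral factorization $S_{\mathbf s}=GG^*$ with $G^{\pm1}\in\mathcal R_+$. Then $\tilde{\mathbf s}=G^{-1}\mathbf s$ is standard white noise with the same past as $\mathbf s$. We have
$$
\mathbf y=H(G^*)^{-1}\tilde{\mathbf s}+\mathbf e,
$$
where $\mathbf e$ is independent of $\mathbf s$ and $S_{\mathbf e}\preceq S_{\mathbf y}$. Let $\mathbf y^-$ be the restriction of $\mathbf y$ to negative times. For $0\le k<T$, write
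$$
\boldsymbol\xi_k=\big(\Gamma(G^*)^{-1}\tilde{\mathbf s}\big)_k+(\Psi_R\mathbf e)_k+\boldsymbol\delta_k,\qquad
\boldsymbol\delta_k=\big((\Psi_RH-\Gamma)(G^*)^{-1}\tilde{\mathbf s}\big)_k-(\Psi_R\mathbf y^-)_k.
$$

The first part of $\boldsymbol\delta$ has expected energy $\lesssim V$, by (F3). The second part is produced by the Hankel operator of $\Psi_R$. This operator has norm at most $\|\Psi_R\|_\infty$, and bounded rank by (F1) and Kronecker's theorem [17]. So the second part has expected energy $\lesssim V/K$. Altogether,
$$
\mathbb E|\boldsymbol\delta|^2\lesssim V,\qquad|\operatorname{Cov}\boldsymbol\delta|\lesssim1+\|\Psi_R\|_\infty^2\lesssim V/K,\qquad|\operatorname{Cov}\boldsymbol\delta|_{\mathrm F}^2\lesssim V^2/K. \tag{10}
$$

Put $\mathbf Z=\langle\mathbf a,\boldsymbol\xi-\boldsymbol\delta\rangle$. Since $\Gamma\in\lambda^{-1}\mathcal R_-$, we can expand $\Gamma(G^*)^{-1}=\sum_{i\ge1}\Gamma_i\lambda^{-i}$. Hence
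$$
\mathbf Z=\sum_{i\ge1}\mathbf b_i^{\mathrm T}\tilde{\mathbf s}_i+\langle\mathbf a,\Psi_R\mathbf e\rangle,\qquad
\mathbf b_i=\sum_{0\le k<\min(i,T)}\Gamma_{i-k}^{\mathrm T}\mathbf a_k.
$$
Here $\mathbf b_i$ is $\mathcal F_{i-1}$-measurable and $\sum_i|\mathbf b_i|^2\lesssim|\mathbf a|^2$. Given $\mathbf s$ and the private randomness, the last term of $\mathbf Z$ is centered Gaussian with variance $\lesssim(V/K)|\mathbf a|^2$. In particular, $\mathbb E\mathbf Z=0$.

Integrate over $\mathbf e$ first, and then apply Fatou's lemma to the exponential martingale of the first sum. With $\sigma^2$ a suitable constant multiple of $V/K$, this gives
$$
\mathbb E\exp\big(\alpha\mathbf Z-\alpha^2\sigma^2|\mathbf a|^2/2\big)\le1\qquad\text{for all }\alpha\in\mathbb R.
$$
Markov's inequality with $\alpha=-1/(4\sigma^2)$ yields
$$
\Pr\big(\mathbf Z<-|\mathbf a|^2/8-4\sigma^2K\big)\le\mathrm e^{-K}. \tag{11}
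$$

On every sample path,
$$
|\mathbf z|^2\ge|\boldsymbol\xi|^2+\tfrac34|\mathbf a|^2+2\mathbf Z-4|\boldsymbol\delta|^2. \tag{12}
$$
Apply Lemma 1(b) to the lower tail of $|\boldsymbol\xi|^2$ and the upper tail of $|\boldsymbol\delta|^2$, using (9) and (10), and apply (11). With probability at least $1-3\mathrm e^{-K}$,
$$
|\mathbf z|^2-\operatorname{tr}\Sigma\ge|\mathbf a|^2/2-C_3V
$$
for a constant $C_3$. Together with (8), this proves Theorem 2(b).

Now suppose $\mathrm{KL}_{T+r}\le K$. The variational formula for the KL divergence [16] and Lemma 1(b) give
$$
\alpha\big(\mathbb E|\mathbf z|^2-\operatorname{tr}\Sigma\big)\le K+\ln\mathbb E\,\mathrm e^{\alpha(|\boldsymbol\xi|^2-\operatorname{tr}\Sigma)}\le K+2\alpha^2|\Sigma|_{\mathrm F}^2,
$$
where $\alpha$ is a small constant multiple of $K/V$. So $\mathbb E|\mathbf z|^2-\operatorname{tr}\Sigma\lesssim V$. Taking expectations in (12) gives $\mathbb E|\mathbf a|^2\lesssim V$, which proves Theorem 2(a).

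If $\mathrm{KL}_\infty\le R$ with $0<R\le1/2$, then Theorem 2(a) applies with $K=2RT$ for all large $T$. Thus $D(R)\lesssim R^\beta$. By monotonicity, $D(0)=0$ when $\beta>0$.

**Step 5: Approximating an alibi.** Suppose that alibis exist, and choose one, $(f,g)$, with exponent $\beta$. We construct $g_R\in\mathcal R_-$, $\varepsilon\in\mathcal R_0$, and a scalar $W\in\mathcal R_0$ with $W\ge1$ on $\mathbb T$, such that
$$
Hg_R=P(f+\varepsilon),\qquad\|g_R\|_2^2\lesssim R^{-\beta'},\qquad\int\frac{|\varepsilon|^4}{W^2}\lesssim R^{1-2\beta'}. \tag{13}
$$
In addition, $\int W\lesssim1$, $\|\varepsilon\|_\infty\lesssim1$, and $\|\varepsilon\|_1\to0$ as $R\to0$.

Assume first that $\beta=0$ or that (5) holds. Let $\chi_i$ now be the notch filter whose orders are the pole orders of $(Yg)_i$ on $\mathbb T$. Use the widths (7) for $i\le\rho$ and width $1$ for $i>\rho$. Set
$$
g_R=Y^{-1}\operatorname{diag}(\chi_i^*)Yg=g-Y^{-1}\operatorname{diag}(1-\chi_i^*)Yg.
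$$
The first expression has no finite poles in $|\lambda|\ge1$. The second has no pole at $\infty$ for large $N$. So $g_R\in\mathcal R_-$.

With sums over the pairs having $i\le\rho$ and $o_{i\zeta}\ge1$, the bounds (1) give, on $\mathbb T$,
$$
|g_R|\lesssim1+\sum(\eta+t)^{-o},\qquad|Hg_R-Pf|\lesssim\sum t^{\mu-o}\Big(\frac{\eta}{\eta+t}\Big)^N. \tag{14}
$$
If $\beta=0$, these sums are empty. Then $(f,g_R)$ is a finite-energy alibi, and we take $\varepsilon=0$. Since every finite-energy alibi has exponent $0$, case (ii) is equivalent to $\beta=0$.

If (5) holds, then $Hg_R-Pf=P\varepsilon$ for a rational vector $\varepsilon$. By (A3), $|\varepsilon|$ obeys the second bound in (14). Define, on $\mathbb T$,
$$
W=1+\sum\frac{\eta}{|\eta+1-\bar\zeta\lambda|^2}.
$$
Each summand has integral $1/(2+\eta)$ and is at least $\eta/(\eta+t)^2$. By the definition of the exponent, $\eta^{2o-1}\ge R^\beta$. Hence (2) gives
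$$
\|g_R\|_2^2\lesssim1+\sum\eta^{1-2o}\lesssim R^{-\beta},\qquad
\int\frac{|\varepsilon|^4}{W^2}\lesssim\sum\eta^{4(\mu-o)+3}=R\sum\eta^{-2(2o-1)}\lesssim R^{1-2\beta}.
$$
Also $\|\varepsilon\|_\infty\lesssim1$ and $\|\varepsilon\|_1\lesssim\sum\eta\to0$. This proves the claim with $\beta'=\beta$.

In the remaining case, let $o_\zeta$ be the pole order of the vector $g$ at $\zeta\in\mathbb T$. Use a single notch filter $\chi$ with orders $o_\zeta$ and widths $R^{1/(4o_\zeta+1)}$. Put $g_R=\chi^*g$ and $\varepsilon=(\chi^*-1)f$. The same estimates hold with $\mu$ replaced by $o$. They prove the claim with
$$
\beta'=\max_{o_\zeta\ge1}\frac{2o_\zeta-1}{4o_\zeta+1}<\frac12.
$$

**Step 6: A stationary attack.** Let $0<\gamma\le R^{\beta'}$ and put
$$
Q=\gamma\,g_R^*S_{\mathbf s}g_R+W.
$$
Then $Q\ge1$ on $\mathbb T$ and $\int Q\lesssim1$. Split its Fourier series as $Q=\varphi+\varphi^*$ with $\varphi\in\mathcal R_+$. By the minimum principle, $\operatorname{Re}\varphi\ge1/2$ on $\mathbb D\cup\mathbb T$. Thus $h=1/\varphi$ belongs to $\mathcal R_+$, and on $\mathbb T$
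$$
|h|\le2,\qquad h+h^*=|h|^2Q,\qquad\int\operatorname{Re}h=h(0)=\frac{2}{\int Q}\gtrsim1. \tag{15}
$$

Define
$$
\tilde{\mathbf n}=-\gamma\,hfg_R^*\,\mathbf s+\mathbf n^\circ, \tag{16}
$$
where $\mathbf n^\circ$ is private stationary Gaussian noise with spectrum
$$
\frac{\gamma}{W}(hWf+\varepsilon)(hWf+\varepsilon)^*.
$$
The filter $hfg_R^*$ belongs to $\mathcal R_+$, so (16) is causal. By (15),
$$
S_{\tilde{\mathbf n}}=\gamma\Big[hf(f+\varepsilon)^*+h^*(f+\varepsilon)f^*+\frac{\varepsilon\varepsilon^*}{W}\Big]. \tag{17}
$$
By (13), the cross spectrum of $\tilde{\mathbf n}$ and $\mathbf y$ is $-\gamma hf(f+\varepsilon)^*P^*$. In the spectrum of $\mathbf y+P\tilde{\mathbf n}$, the cross terms therefore cancel the first two terms of (17). What remains is
$$
\Theta:=S_{\mathbf y+P\tilde{\mathbf n}}-S_{\mathbf y}=\frac{\gamma}{W}P\varepsilon\varepsilon^*P^*.
$$

The function $\operatorname{Re}h$ is positive, at most $2$, and has integral bounded below. The fixed vector $f$ vanishes at only finitely many points. Hence $\int|f|^2\operatorname{Re}h\gtrsim1$. Since $\|\varepsilon\|_1\to0$, there is $R_0>0$ such that, for $R\le R_0$,
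$$
\|S_{\tilde{\mathbf n}}\|_\infty\lesssim\gamma,\qquad\mathbb E|\tilde{\mathbf n}_k|^2\gtrsim\gamma,\qquad\Theta\succeq0,\qquad\|\Theta\|_2^2\lesssim\gamma^2R^{1-2\beta'}. \tag{18}
$$
When $\beta=0$, we have $\Theta=0$. When there is no alibi, take $\tilde{\mathbf n}$ to be private white Gaussian noise with covariance $\gamma I$. Then (18) holds with $\beta'=1/2$.

**Step 7: Starting the attack at time zero.** Inject $\mathbf n_k=\tilde{\mathbf n}_k$ for $k\ge0$. Then
$$
\widehat{\mathbf y}_k=(\mathbf y+P\tilde{\mathbf n})_k-\boldsymbol\tau_k,\qquad\boldsymbol\tau_k=CA^k\sum_{i\ge0}A^iB\tilde{\mathbf n}_{-1-i},
$$
and $\sum_{k\ge0}\mathbb E|\boldsymbol\tau_k|^2\lesssim\gamma$.

For any zero-mean vector $\mathbf q$, the Cauchy–Schwarz inequality gives $|\mathbb E\,\mathbf q\boldsymbol\tau^{\mathrm T}|_{\mathrm F}^2\le|\operatorname{Cov}\mathbf q|\;\mathbb E|\boldsymbol\tau|^2$. So the transient changes the output covariance by a matrix of Frobenius norm $\lesssim\sqrt\gamma$, uniformly in $T$. For small $\gamma$, Lemma 1(a) and (c) and the positivity of $\Theta$ give
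$$
\mathrm{KL}_T\lesssim T\|\Theta\|_2^2+\gamma\qquad\text{for all }T. \tag{19}
$$

Take $\gamma=c_0\theta R^{\beta'}$ with a small constant $c_0$. By (3), (18) and (19),
$$
\mathrm{KL}_T\le\frac{\theta(TR+1)}{r+2},\qquad\mathbb E\boldsymbol\Delta_T\gtrsim\theta\,TR^{\beta'}\qquad\text{for all }T.
$$
For $R_0<R\le1$, the attack built for $R_0$ satisfies the same bounds. Thus $D(R)\gtrsim R^{\beta'}$. If $\beta=0$, then (19) is bounded in $T$, so $D(0)>0$. This completes Theorem 1.

Finally, take $R=K/T$, so that $\mathrm{KL}_{T+r}\le\theta K$. By (18) and Lemma 1(c), the Gaussian quadratic form $\sum_{k<T}|\mathbf n_k|^2$ has mean $\gtrsim T\gamma$ and variance $\lesssim T\gamma^2$. Chebyshev's inequality and (3) prove Theorem 2(c). ∎

When $\beta'=\beta$, Theorem 2 identifies $T^{1-\beta}$ as the order of the undetected distortion. A single detector catches, with high probability, every attack that exceeds a large multiple of this level. Conversely, take $K=1$ in part (c). By Pinsker's inequality, no detector's detection probability against that attack exceeds its false-alarm probability by more than $\sqrt{\theta/2}$.

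Note also that $\beta$ is computed from $P$ and $S_{\mathbf{ys}}$ alone. The input-output character of the result in [1] therefore persists. Adding independent noise to the attacker's sensor, within (A2), changes neither $\beta$ nor the case of Theorem 1.

For scalar plants, the exponent can be read off directly. For a rational row $L$, let $\operatorname{ord}_\lambda L$ be the least order of vanishing of its entries at $\lambda$, with poles counted negatively.

**Corollary 1.** Assume (A1)–(A3), $p=m=1$, and $L:=S_{\mathbf{ys}}/P\ne0$. Put
$$
\nu=\sum_{\lambda\in\mathbb D_e}\operatorname{ord}_\lambda L,\qquad\mu_\zeta=\operatorname{ord}_\zeta L\quad(\zeta\in\mathbb T).
$$
List the numbers $(2o-1)/(4\mu_\zeta+1)$, for $\zeta\in\mathbb T$ and $1\le o\le\mu_\zeta$, with repetition, as $\beta_1\ge\beta_2\ge\cdots$. Continue the list with zeros. Then $D(R)\asymp R^\beta$ for $0<R\le1/2$, where
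$$
\beta=\begin{cases}1/2,&\nu\ge1,\\ \beta_{1-\nu},&\nu\le0.\end{cases}
$$

*Proof.* Factor $L=E_-L_-$ by Lemma 2(c). The scalar $E_-$ has the same orders as $L$ on $\mathbb D_e$. So a nonzero $f\in\mathcal R_+$ belongs to an alibi exactly when $\operatorname{ord}_\lambda f\ge\operatorname{ord}_\lambda L$ throughout $\mathbb D_e$. For such an alibi, $o_{1\zeta}=\max(\mu_\zeta-\operatorname{ord}_\zeta f,0)$.

For $0\le b<1/2$, let $k_\zeta(b)$ count the listed numbers from $\zeta$ that exceed $b$. The alibi has exponent at most $b$ exactly when $\operatorname{ord}_\zeta f\ge k_\zeta(b)$ for every $\zeta$. The orders of a nonzero rational function sum to zero, so this requires
$$
\nu+\sum_\zeta k_\zeta(b)\le0.
$$
The condition is also sufficient: give $f$ exactly the required orders on $\mathbb D_e\cup\mathbb T$, and place the remaining zeros at the origin. If $\nu\ge1$, no $b$ qualifies. Otherwise the least such $b$ is $\beta_{1-\nu}$. ∎

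If $L$ is scalar and has no zeros on $\mathbb T$, then $\nu$ is the winding number of $\omega\mapsto L(\mathrm e^{-\mathrm j\omega})$ about the origin. A positive winding number gives the square-root law. Any other winding number allows linearly growing distortion at bounded total divergence.

**Corollary 2.** Among models satisfying (A1)–(A3) with $p=m$ or $q=1$, the set of exponents $\beta$ is exactly
$$
\{0,\tfrac12\}\cup\{a/b\in(0,\tfrac12):\ a\text{ and }b\text{ are odd integers}\}.
$$
Each of them occurs for the first-order scalar plant of [1].

*Proof.* Definition 3 allows no other values. Conversely, if $a$ and $b$ are positive and odd with $a/b<1/2$, then $a/b=ab/b^2$ has the form $(2o-1)/(4\mu+1)$ with $1\le o\le\mu$.

Let $\mathbf u,\mathbf w,\mathbf v$ be independent and white. Let $\mathbf s$ be $\lambda^{o-\mu}(1+\lambda)^\mu\mathbf u$ plus independent white noise, where a negative delay means a preview of the input. Then $L$ is a constant multiple of $\lambda^{\mu-o}(1+\lambda^{-1})^\mu$, so $\nu=o-\mu$. Corollary 1 gives $\beta=(2o-1)/(4\mu+1)$. The choices $o=0$ and $o=\mu+1$ give $0$ and $1/2$. ∎

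Fractional exponents also occur without preview. Consider the plant of [1], with $\mathbf u,\mathbf w,\mathbf v$ independent. Let $\mathbf u$ be white noise passed through a digital Butterworth low-pass filter of order $\ell$. The only zero of $S_{\mathbf u}$ on $\mathbb T$ is then at $\lambda=-1$, with order $2\ell$. Let $\mathbf s_k$ be $\mathbf u_{k-d}$ plus independent white noise of any positive variance.

Here $L=\lambda^{-d}S_{\mathbf u}$. The symmetry $S_{\mathbf u}(\lambda)=S_{\mathbf u}(1/\lambda)$ gives $\nu=d-\ell$, and therefore
$$
\beta=\frac{2\ell+2d-1}{8\ell+1}\quad(0\le d\le\ell),\qquad\beta=\frac12\quad(d>\ell).
$$
For $\ell=1$, the delays $d=0,1,2$ give undetected distortion of order $T^{8/9}$, $T^{2/3}$ and $T^{1/2}$, respectively.

## IV. Conclusion

Under (A1)–(A3), the equation $Pf=S_{\mathbf{ys}}g$ decides whether side information leaves the square-root law intact, permits distortion at zero divergence rate, or leads to an intermediate regime. For square plants and for scalar side information, it also gives the exact exponent, with a matching attack and detector. Two questions remain open: the sharp constants in the fractional laws, and the exact exponent in the intermediate regime when (5) fails.
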